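\documentclass[11pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\UU}{\mathbb U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\sB}{\mathsf B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\essinf}{\operatorname*{ess\,inf}}

\title[Existence of optimal controls with controlled jump size]{When does a cone-constrained stochastic linear quadratic problem with controlled jump size have an optimal control?}
\author{Claude}
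\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a stochastic linear quadratic problem with an $n$-dimensional state, bounded random coefficients, nonnegative state weights and uniformly positive control weights. The jumps come from a Poisson random measure with finite nonzero mark measure $\nu$. A conventional control lies in a closed cone $\Pi_1$, a mark-dependent control of the jump size lies in a closed cone $\Pi_2$, and both are predictable for a prescribed separable filtration.

Suppose the diffusion is uncontrolled. We prove that an optimal control exists for all such coefficients and all initial states exactly in the following cases: $n=1$; both cones are convex; or $\Pi_1$ is convex, $\nu$ is atomless, and either $n=2$ or there is no stopping time after which the filtration can produce a fair coin arbitrarily fast. For a filtration generated by Poisson jumps, regime switching and possibly a Brownian motion, this last condition says that the Brownian motion is absent. If the diffusion can be controlled and $n\ge2$, existence for all coefficients is equivalent to convexity of both cones. We also identify the separable filtrations on which Filippov's existence theorem holds for adapted controls of ordinary differential equations with bounded Lipschitz random data.
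\end{abstract}

\maketitle

\noindent\textbf{Keywords:} linear quadratic control; controlled jump size; nonconvex cone; strong formulation; Lyapunov's convexity theorem; Tsirelson's equation.

\noindent\textbf{Mathematics Subject Classification (2020):} 93E20, 49J55, 49N10, 60G07.

\section{Introduction}

Stochastic linear quadratic (LQ) problems with random coefficients are usually solved through Riccati equations. Without constraints this works in every dimension. See Tang \cite{Tang} for diffusions, and Zhang, Dong and Meng \cite{ZDM} and Ding, Wen, Xiong and Zhang \cite{DWXZ} for systems with jumps. Hu and Zhou \cite{HZ} treated cone constraints for a scalar state, and Hu, Shi and Xu added regime switching \cite{HSX} and jumps \cite{HSX2}. Shi and Xu \cite{SX} then introduced a second control, which depends on the mark of a jump and acts on its size. They obtain an optimal control for \emph{arbitrary closed cones}, convex or not, adapted to the given filtration. Their proof rests on the fact that a positively homogeneous function on the line is described by two numbers. The recent Riccati treatment of constraints in \cite{LWZ} also assumes a scalar state.

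For a vector state and a nonconvex cone, the standard methods do not even give existence. The Riccati reduction is lost. The direct method of \cite[Chapter 2]{YZ} fails because the admissible set need not be weakly closed. Compactification \cite{ENJ,HL} needs the convexity condition of Filippov \cite{Fil} to produce an ordinary control, and it constructs a new filtration along with that control; see \cite{LW} for a recent result with jumps. In a model with random coefficients, however, the filtration is part of the data.

This paper determines how far the existence theorem of \cite{SX} extends. We keep its standard case, with bounded coefficients, uniformly positive control weights and finite jump intensity. We allow any state dimension $n$ and any separable filtration. Theorem \ref{main} gives necessary and sufficient conditions for all problems with uncontrolled diffusion to be solvable. Theorem \ref{mainD} does the same for controlled diffusion and $n\ge2$.

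The first contribution is the existence part. Suppose that the diffusion is uncontrolled, the cone of the conventional control is convex, and the mark measure is atomless. Then the cone of jump sizes may be arbitrary in two situations.
\begin{itemize}
\item The dimension is two, and the filtration is arbitrary. This covers scalar problems with affine terms and random targets. We use the value function to eliminate the modulus of the state, and then use the order structure of the remaining angle.
\item The dimension is arbitrary, and the filtration has no \emph{fast coins} (Definition \ref{coins}). This covers pure jump models with regime switching.
\end{itemize}
In both situations an optimal control exists from every initial state, on the given filtration.

The second contribution is that each hypothesis is necessary, for every nonconvex cone and already in the smallest possible dimension. The main obstruction is informational. On any separable filtration with fast coins, some adapted planar curve has no adapted continuous square root. This destroys existence in dimension three, even with atomless marks. A similar obstruction occurs with constant coefficients in a higher dimension (Theorem \ref{constant}). The arguments also apply outside the LQ setting. For ordinary differential equations with bounded Lipschitz random data, Filippov's theorem holds on a separable filtration if and only if the state is scalar or there are no fast coins (Theorem \ref{filippov}).

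Several ingredients are classical. Replacing convexity by Lyapunov's theorem goes back to Neustadt \cite{Neu} and Aumann and Perles \cite{AP}. Lemma \ref{closure} is a lower closure theorem of the kind found in \cite{Ces}. Optimizing between consecutive jumps is standard for piecewise deterministic processes \cite{Dav}. Taking maxima and minima of trajectories is the usual submodularity argument; see \cite{DFFN} for a stochastic use. The signs in Lemma \ref{root} obey a form of Tsirelson's equation \cite{Tsi,Yor}. Theorem \ref{constant} is inspired by the loss of an angle for planar Brownian motion started at the origin \cite{SY}. Our results concern existence; we do not give a feedback formula.

Section 2 states the problem and the classification. Section 3 studies an auxiliary problem with absolutely continuous trajectories. Section 4 proves the existence statements, and Section 5 proves the converse statements.

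\section{Problem formulation}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,\FF,\PP)$ satisfying the usual conditions, with $\cF_t=\cF_T$ for $t\ge T$. We call $\FF$ \emph{separable} if $L^2(\cF_T)$ is separable. On $[0,T]$ the space carries:
\begin{itemize}
\item a $d$-dimensional $\FF$-Brownian motion $W$, where $d=0$ is allowed;
\item an $\FF$-Poisson random measure $N$ with marks in a Borel subset $\cZ$ of a Euclidean space and compensator $\nu(dz)\,dt$, where $0<\nu(\cZ)<\infty$.
\end{itemize}
The filtration may contain further information, such as a Markov chain of regimes.

\subsection*{Notation}
We write $\tilde N$ for the compensated measure, $\mathcal P$ for the predictable $\sigma$-field and $I_n$ for the identity matrix. The letter $c$ denotes a positive deterministic constant that may change between occurrences. Let $\Pi_1\subset\R^{m_1}$ and $\Pi_2\subset\R^{m_2}$ be nonempty closed cones, and put
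\[
\UU=\{u=(u_1,u_2)\in\R^{m_1}\times L^2(\nu;\R^{m_2}):\ u_1\in\Pi_1,\ u_2(z)\in\Pi_2\ \ \nu\text{-a.e.}\}.
\]
This is a closed cone in a separable Hilbert space, whose norm is denoted by $\|\cdot\|$.

\medskip
A control is \emph{admissible} if it is a predictable $\UU$-valued process with $\E\int_0^T\|u_t\|^2dt<\infty$. We always take a $\mathcal P\otimes\mathcal B(\cZ)$-measurable version of $u_2$. The state starts at $x\in\R^n$ and satisfies
\begin{equation}\label{state}
\begin{aligned}
dX_t={}&\Big[A_tX_t+B_{1,t}u_{1,t}+\int_\cZ B_{2,t}(z)u_{2,t}(z)\nu(dz)\Big]dt
+\sum_{j=1}^d[C_{j,t}X_t+D_{j,t}u_{1,t}]\,dW_{j,t}\\
&+\int_\cZ[E_t(z)X_{t-}+F_t(z)u_{2,t}(z)]\,\tilde N(dt,dz).
\end{aligned}
\end{equation}
The LQ problem is to minimize, over admissible controls,
\begin{equation}\label{LQ}
J(u)=\E\Big[X_T^\top GX_T+\int_0^TL_t(X_t,u_t)\,dt\Big],
\end{equation}
where
\[
L_t(x,u)=x^\top Q_tx+u_1^\top R_{1,t}u_1+\int_\cZ u_2(z)^\top R_{2,t}(z)u_2(z)\nu(dz).
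\]
It is \emph{solvable} if the infimum is attained.

\begin{assumption}[Standard case]\label{standard}
All coefficients are bounded. The matrix $G$ is $\cF_T$-measurable, and the others are $\mathcal P$- or $\mathcal P\otimes\mathcal B(\cZ)$-measurable. The weights are symmetric, $Q,G\ge0$, and $R_i\ge\delta I_{m_i}$ for $i=1,2$ and some $\delta>0$.
\end{assumption}

\begin{definition}\label{coins}
The filtration $\FF$ has \emph{fast coins} if there is a stopping time $\sigma\le T$, with $\PP(\sigma<T)>0$, such that for every $\varepsilon>0$ some event $H\in\cF_{\sigma+\varepsilon}$ satisfies $\PP(H\mid\cF_\sigma)=\frac12$ on $\{\sigma<T\}$.
\end{definition}

If $d\ge1$, there are fast coins: take $\sigma=0$ and signs of Brownian increments. A filtration generated by $N$ and an independent finite-state Markov chain has none. Indeed, for small $\varepsilon$, the event that neither process jumps in $(\sigma,\sigma+\varepsilon]$ has conditional probability greater than $\frac12$, and $\cF_{\sigma+\varepsilon}$ and $\cF_\sigma$ have the same trace on it.

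\begin{theorem}\label{main}
Let $\FF$ be separable, and fix $n$, $\Pi_1$ and $\Pi_2$. Problem \eqref{LQ} is solvable for every $x\in\R^n$ and all coefficients satisfying Assumption \ref{standard} with $D=0$ if and only if at least one of the following holds:
\begin{enumerate}[\rm(a)]
\item $n=1$;
\item $\Pi_1$ and $\Pi_2$ are convex;
\item $\Pi_1$ is convex, $\nu$ is atomless, and $n=2$;
\item $\Pi_1$ is convex, $\nu$ is atomless, and $\FF$ has no fast coins.
\end{enumerate}
The ``if'' part does not require separability.
\end{theorem}

The coefficient $D$ plays no role when $d=0$ or $\Pi_1=\{0\}$. Otherwise the answer changes.

\begin{theorem}\label{mainD}
Let $n\ge2$, $d\ge1$ and $\Pi_1\ne\{0\}$. Problem \eqref{LQ} is solvable for every $x$ and all coefficients satisfying Assumption \ref{standard} if and only if $\Pi_1$ and $\Pi_2$ are convex.
\end{theorem}

\begin{remark}\rm
The model of \cite{SX} with one Poisson measure is obtained when $\FF$ is generated by $W$, $N$ and a Markov chain $\alpha$, and the coefficients have the form $A_t^{\alpha_{t-}}$. For that filtration, the counterexamples below can be chosen with coefficients depending on $W$ and $N$ only. Both theorems therefore hold within this smaller class of coefficients. In particular, let $D=0$, let $\Pi_1$ be convex, $\Pi_2$ nonconvex and $\nu$ atomless. Then the vector version of that model is always solvable exactly when $n\le2$ or $d=0$. The case $n=1$, $D\ne0$ is solved in \cite{SX} for that filtration.
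\end{remark}

\begin{remark}\rm
Consider a scalar state equation with additional bounded affine terms, and a cost that penalizes the squared distance to bounded random targets. Adjoining a coordinate equal to $1$ puts it in the form \eqref{state}--\eqref{LQ} with $n=2$. So it is solvable for every closed cone $\Pi_2$, provided $D=0$, $\Pi_1$ is convex and $\nu$ is atomless.
\end{remark}

\section{Solvability of an auxiliary problem}

In this section $\UU$ may be any nonempty closed subset of a separable Hilbert space. Fix stopping times $\sigma\le\tau\le T$ and a bounded $\cF_\sigma$-measurable initial value $\theta_\sigma\in\R^p$. We minimize
\begin{equation}\label{aux}
\cI(u)=\E\Big[\int_\sigma^\tau h_t(\theta_t,u_t)\,dt+g(\theta_\tau)\Big],\qquad \dot\theta_t=f_t(\theta_t,u_t),
\end{equation}
over predictable square integrable $\UU$-valued controls on $(\sigma,\tau]$.

\begin{assumption}\label{auxass}
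The functions $f,h$ are predictable in $(t,\omega)$ and continuous in $(\theta,u)$. The function $g$ is $\cF_T$-measurable, continuous in $\theta$ and bounded below. Some control has finite cost. Moreover:
\begin{enumerate}[\rm(i)]
\item $|f_t(\theta,u)|\le c(1+\|u\|)$ and $h_t(\theta,u)\ge c^{-1}\|u\|^2-c$;
\item $|(f_t,h_t)(\theta,u)-(f_t,h_t)(\theta',u)|\le c(1+|\theta|+|\theta'|+\|u\|)|\theta-\theta'|$;
\item each set $\Gamma_t(\theta)=\{(f_t(\theta,u),r):u\in\UU,\ r\ge h_t(\theta,u)\}$ is closed and convex.
\end{enumerate}
\end{assumption}

By (i) and (ii), every control has a unique trajectory, and it is adapted. We say that trajectories $\theta^k$ \emph{converge at rational times} if, for every rational $s>0$, the sequence $\theta^k_{\sigma+s}$ converges in $[-\infty,\infty]^p$ almost surely on $\{\sigma+s<\tau\}$.

We use two standard facts. By Koml\'os' theorem \cite{Kom}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere. By the measurable selection theorem \cite[Theorem III.22]{CV}, a set in $\mathcal P\otimes\mathcal B(\UU)$ whose sections are nonempty $d\PP\otimes dt$-a.e.\ has a predictable a.e.\ selection.

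\begin{lemma}\label{closure}
Let Assumption \ref{auxass} hold. Suppose that $\sup_k\cI(u^k)<\infty$ and that the trajectories $\theta^k$ converge at rational times. Then there is a control $u$ with $\cI(u)\le\liminf_k\cI(u^k)$ whose trajectory equals the limit at these times.
\end{lemma}

\begin{proof}
We pass to subsequences freely, starting with one along which $\cI(u^k)$ tends to its lower limit. By (i), $u^k$ and $\dot\theta^k$ are bounded in $L^2(d\PP\otimes dt)$. Hence the $\frac12$-H\"older norms of $\theta^k$ are bounded in $L^2(\PP)$.

Let $\dot\theta$ be a weak limit of $\dot\theta^k$, and put $\theta_t=\theta_\sigma+\int_\sigma^t\dot\theta_s\,ds$. For rational $s$, on $\{\sigma+s<\tau\}$, the variables $\theta^k_{\sigma+s}$ converge almost surely, and they converge weakly in $L^2$ to $\theta_{\sigma+s}$. So they converge to $\theta_{\sigma+s}$ in $L^1$. Using a finite grid and the H\"older bound, we get $\sup_{[\sigma,\tau]}|\theta^k-\theta|\to0$ in $L^1$. By (ii), along a subsequence, almost surely
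\begin{equation}\label{freeze}
\theta^k_\tau\to\theta_\tau,\qquad
\int_\sigma^\tau\big|(f_t,h_t)(\theta^k_t,u^k_t)-(f_t,h_t)(\theta_t,u^k_t)\big|\,dt\to0 .
\end{equation}

By Koml\'os' theorem, we may assume that the Ces\`aro means of $(\dot\theta^k,h(\theta^k,u^k))$ converge almost everywhere to $(\dot\theta,r)$, with $r$ predictable. The Ces\`aro means of $(f_t,h_t)(\theta_t,u_t^k)$ lie in $\Gamma_t(\theta_t)$. Thus \eqref{freeze} and (iii) give $(\dot\theta_t,r_t)\in\Gamma_t(\theta_t)$ almost everywhere. Select a predictable $u$ with $f_t(\theta_t,u_t)=\dot\theta_t$ and $h_t(\theta_t,u_t)\le r_t$. Fatou's lemma, applied to the Ces\`aro means, gives $\cI(u)\le\lim_k\cI(u^k)$. By (i), $u$ is square integrable.
\end{proof}

The difficulty is to obtain a convergent minimizing sequence without looking into the future. The next two theorems do this in different ways.

\begin{theorem}\label{scalar}
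Under Assumption \ref{auxass}, problem \eqref{aux} has a minimizer if $p=1$.
\end{theorem}

\begin{proof}
Let $u,u'$ have finite costs and trajectories $\theta,\theta'$. Define
\[
u^\vee=u\ind_{\{\theta\ge\theta'\}}+u'\ind_{\{\theta<\theta'\}},\qquad
u^\wedge=u'\ind_{\{\theta\ge\theta'\}}+u\ind_{\{\theta<\theta'\}}.
\]
Since $\dot\theta=\dot\theta'$ almost everywhere on $\{\theta=\theta'\}$, these controls have trajectories $\theta\vee\theta'$ and $\theta\wedge\theta'$. Hence $\cI(u^\vee)+\cI(u^\wedge)=\cI(u)+\cI(u')$. With $\cI_*=\inf\cI$, it follows that
\[
\cI(u^\vee)-\cI_*\le(\cI(u)-\cI_*)+(\cI(u')-\cI_*).
\]
Choose $u^k$ with $\cI(u^k)\le\cI_*+2^{-k}$. Then $\theta^j\vee\dots\vee\theta^l$ is the trajectory of a control with cost at most $\cI_*+2^{1-j}$. Let $l\to\infty$. Lemma \ref{closure} gives a control with the same cost bound, whose trajectory is $\sup_{k\ge j}\theta^k$ at rational times. These suprema decrease in $j$, so a second application of the lemma gives a minimizer.
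\end{proof}

For $\sigma$-fields $\mathcal G\subset\mathcal H$, call $H\in\mathcal H$ a \emph{relative atom} if $\PP(H)>0$ and every $\mathcal H$-measurable variable agrees almost surely on $H$ with a $\mathcal G$-measurable one. Maharam's lemma \cite[331B]{Fre} implies that, if there is no relative atom, some event in $\mathcal H$ has conditional probability $\frac12$ given $\mathcal G$.

\begin{theorem}\label{pause}
Suppose that $\FF$ has no fast coins and $\PP(\sigma<T)>0$. There is a stopping time $\sigma'\in[\sigma,T]$, with $\PP(\sigma'>\sigma)>0$, such that every problem \eqref{aux} satisfying Assumption \ref{auxass} and $\tau\le\sigma'$ has a minimizer.
\end{theorem}

\begin{proof}
Apply Maharam's lemma under $\PP(\,\cdot\mid\sigma<T)$. For some $\varepsilon>0$, it gives a relative atom $H\subset\{\sigma<T\}$ of $\cF_{\sigma+\varepsilon}$ over $\cF_\sigma$. Let $M_s=\PP(H\mid\cF_{\sigma+s})$ be c\`adl\`ag, and put
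\[
\sigma'=T\wedge(\sigma+\varepsilon)\wedge(\sigma+\inf\{s:M_s=0\}).
\]
Then $\sigma'>\sigma$ almost surely on $H$.

Let $Z$ be $\cF_{\sigma+s}$-measurable, where $s<\varepsilon$. It agrees on $H$ with an $\cF_\sigma$-measurable $\bar Z$, so $\E[M_s\ind_{\{Z\ne\bar Z\}}]=0$. Consequently
\begin{equation}\label{noinfo}
Z=\bar Z\quad\text{almost surely on }\{\sigma+s<\sigma'\}.
\end{equation}

Choose $u^k$ with $\cI(u^k)\le\cI_*+2^{-k}$. By \eqref{noinfo}, for rational $s<\varepsilon$, the variable $\theta^k_{\sigma+s}$ agrees on $\{\sigma+s<\tau\}$ with an $\cF_\sigma$-measurable $Z^k_s$. A sequence of extended real random variables has a measurable random subsequence tending to its lower limit; compare \cite{KS}. Diagonalization therefore gives $\cF_\sigma$-measurable indices $k_j\ge j$ along which all the sequences $Z^{k_j}_s$ converge. The controls $u^{k_j}$ are predictable on $(\sigma,\tau]$, and their trajectories converge at rational times.

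It remains to check that they are minimizing. Let $a_k$ be the conditional cost of $u^k$ given $\cF_\sigma$, and let $a=\inf_ka_k$. Pasting controls on events in $\cF_\sigma$ shows that $\E\min_{k\le l}a_k\ge\cI_*$ for all $l$. Hence $\E a=\cI_*$, and
\[
\cI(u^{k_j})=\E a_{k_j}\le\E a+\sum_{k\ge j}\E(a_k-a)\le\cI_*+2^{1-j}.
\]
In particular $u^{k_j}$ is square integrable. Lemma \ref{closure} completes the proof.
\end{proof}

\section{Solvability of the LQ problem \eqref{LQ}}

If both cones are convex, then $J$ is continuous, convex and coercive on a closed convex subset of a Hilbert space. It therefore attains its minimum. This proves sufficiency in Theorem \ref{main}(b) and in Theorem \ref{mainD}. In the rest of this section, Assumption \ref{standard} holds and $D=0$.

\subsection{From local to global optimality}

Let $\sigma\le T$ be a stopping time and $\xi\in L^2(\cF_\sigma;\R^n)$. Denote by $J(\sigma,\xi;u)$ the conditional cost, given $\cF_\sigma$, of starting from $\xi$ at time $\sigma$. Put $V(\sigma,\xi)=\essinf_uJ(\sigma,\xi;u)$.

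The usual linear estimate gives $J(\sigma,\xi;0)\le K^2|\xi|^2$ for a constant $K$. By linearity of the state equation and Minkowski's inequality,
\[
|J(\sigma,\xi;u)^{1/2}-J(\sigma,\xi';u)^{1/2}|\le K|\xi-\xi'|.
\]
Let $\cK$ be the set of functions $v:\R^n\to\R_+$ that are positively homogeneous of degree two and have a $K$-Lipschitz square root. It is convex, and it is compact for locally uniform convergence. Extending from rational initial states, we obtain an $\cF_\sigma$-measurable random element $V_\sigma$ of $\cK$ with $V(\sigma,\xi)=V_\sigma(\xi)$ for all $\xi$.

Given $(\sigma,\xi,u)$ and a stopping time $\tau\in[\sigma,T]$, put
\[
S_\tau=\int_\sigma^\tau L_t(X_t,u_t)\,dt+V_\tau(X_\tau).
\]
Controls can be pasted on events in $\cF_\tau$, so the conditional costs at $\tau$ are directed downwards. This gives Bellman's identity \cite{EK}:
\begin{equation}\label{bellman}
\E[S_\tau\mid\cF_\sigma]=\essinf\{J(\sigma,\xi;u'):u'=u\text{ on }(\sigma,\tau]\}.
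\end{equation}
Applied at all starting times, it shows that $(S_\tau)$ is a submartingale family with $0\le S_\tau\le\E[S_T\mid\cF_\tau]$.

The family is right-continuous in expectation. Indeed, if $\tau_k\downarrow\tau$, replacing a control $u'$ by $u$ on $(\tau,\tau_k]$ changes it by an amount tending to zero in $L^2$. A uniformly integrable submartingale family with this property is given by a c\`adl\`ag submartingale of class (D) \cite{DL}. We denote it by $S$ as well.

By \eqref{bellman}, $\inf_u\E S_\tau=\E V_\sigma(\xi)$. We call $u$ \emph{optimal on $(\sigma,\tau]$} if it attains this infimum. Equivalently, $\E[S_\tau\mid\cF_\sigma]=V_\sigma(\xi)$.

\begin{lemma}\label{global}
Suppose that, whenever $\PP(\sigma<T)>0$ and $\xi$ is an $\cF_\sigma$-measurable unit vector, some control is optimal on an interval $(\sigma,\tau]$ with $\PP(\tau>\sigma)>0$. Then \eqref{LQ} is solvable for every $x$.
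\end{lemma}

\begin{proof}
The hypothesis extends to every $\xi\in L^2(\cF_\sigma;\R^n)$. To see this, take a control $u$ for $\xi/|\xi|$, using a fixed unit vector where $\xi=0$. Since $\delta\E[\int_\sigma^\tau\|u\|^2dt\mid\cF_\sigma]\le K^2$, the control $|\xi|u\ind_{(\sigma,\tau]}$ is admissible. It is optimal on $(\sigma,\tau]$ by homogeneity.

Start now from $(0,x)$, and let $J_*=\inf J$. Call $(\sigma,u)$ \emph{good} if $u$ is optimal on $(0,\sigma]$. An \emph{extension} of it is a good pair $(\sigma',u')$ with $\sigma'\ge\sigma$ and $u'=u$ on $(0,\sigma]$. Beginning with $(0,0)$, choose successive extensions $(\sigma_k,u^k)$ so that $\E\sigma_{k+1}$ is within $1/k$ of its supremum over all extensions of $(\sigma_k,u^k)$. Let $\sigma=\lim\sigma_k$. Let $u=u^k$ on each $(0,\sigma_k]$, and $u=0$ elsewhere. This control is admissible, because $\delta\E\int_0^T\|u\|^2dt\le J_*$.

We claim that $(\sigma,u)$ is good. By \eqref{bellman}, there are controls $\tilde u^k$ equal to $u$ on $(0,\sigma_k]$ with $J(\tilde u^k)\le J_*+1/k$. They are bounded in $L^2$. The probability that $N$ jumps in $(\sigma_k,\sigma]$ is at most $\nu(\cZ)\E(\sigma-\sigma_k)$, which tends to zero. Outside that event, variation of constants and $D=0$ give
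\[
|\tilde X^k_\sigma-X_\sigma|\le\Xi\,(\sigma-\sigma_k)^{1/2}\Big(\int_0^T\|\tilde u^k_t-u_t\|^2dt\Big)^{1/2},
\]
where $\Xi$ is a finite random variable that does not depend on $k$. Thus $\tilde X^k_\sigma\to X_\sigma$ in probability. By Fatou's lemma,
\[
\E S_\sigma\le\liminf_k\E\Big[\int_0^{\sigma_k}L_t(X_t,u_t)\,dt+V_\sigma(\tilde X^k_\sigma)\Big]\le\liminf_kJ(\tilde u^k)=J_*,
\]
which proves the claim.

If $\PP(\sigma<T)>0$, the hypothesis gives an extension $(\tau,u')$ with $\E\tau>\E\sigma$. It extends every $(\sigma_k,u^k)$, so $\E\tau\le\E\sigma_{k+1}+1/k$ for all $k$. This is a contradiction. Hence $\sigma=T$ and $J(u)=J_*$.
\end{proof}

\subsection{The problem up to the next jump}

Fix $\sigma$ and an $\cF_\sigma$-measurable unit vector $\xi$. Let $\tau_1$ be the first jump time of $N$ strictly after $\sigma$, with $\tau_1=\infty$ if there is none, and let $z_1$ be its mark. Define
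\[
d\Psi_t=\Big(A_t-\int_\cZ E_t\,d\nu\Big)\Psi_t\,dt+\sum_jC_{j,t}\Psi_t\,dW_{j,t},\qquad\Psi_\sigma=I_n,
\]
and
\[
\bar\tau=T\wedge\tau_1\wedge\inf\{t\ge\sigma:|\Psi_t-I_n|\ge\tfrac12\}.
\]
Then $\bar\tau>\sigma$ on $\{\sigma<T\}$, and $\Psi$ and $\Psi^{-1}$ are bounded on $[\sigma,\bar\tau]$. On $(\sigma,\bar\tau]$ we have $X_{t-}=\Psi_tY_t$, where
\begin{equation}\label{Y}
Y_\sigma=\xi,\qquad\dot Y_t=\sB_tu_t,\qquad
\sB_tu=\Psi_t^{-1}\Big[B_{1,t}u_1+\int_\cZ(B_{2,t}-F_t)u_2\,d\nu\Big].
\end{equation}

On $\{\tau_1\le T\}$, let $\mathcal G$ be the pullback of $\mathcal P\otimes\mathcal B(\cZ)$ under $\omega\mapsto(\tau_1,\omega,z_1)$. The conditional expectation $\E[V_{\tau_1}\mid\mathcal G]$ takes values in $\cK$. It can therefore be written as $U_{\tau_1}(z_1,\cdot)$, with $U$ a $\mathcal P\otimes\mathcal B(\cZ)$-measurable map into $\cK$.

Let $\tau\in[\sigma,\bar\tau]$ be a stopping time. Both $X_{\tau_1}$ and $\{\tau_1\le\tau\}$ are $\mathcal G$-measurable. Conditioning on $\mathcal G$ and then compensating $N$ gives
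\begin{equation}\label{reduced}
\E S_\tau=\E\Big[\int_\sigma^\tau\ell_t(Y_t,u_t)\,dt+g_\tau(Y_\tau)\Big],
\end{equation}
where
\begin{align*}
\ell_t(y,u)&=L_t(\Psi_ty,u)+\int_\cZ U_t\big(z,(I_n+E_t(z))\Psi_ty+F_t(z)u_2(z)\big)\nu(dz),\\
g_\tau(y)&=\ind_{\{\tau<\tau_1\}}V_\tau(\Psi_\tau y).
\end{align*}
These functions are positively homogeneous of degree two. Their square roots are Lipschitz with a deterministic constant, and $\ell_t(y,u)\ge\delta\|u\|^2$.

Neither $U$ nor $\Pi_2$ need be convex. The convexity required in Section 3 comes instead from the dependence of the control on the mark.

\begin{lemma}\label{convex}
If $\Pi_1$ is convex and $\nu$ is atomless, then the set
\[
\Gamma=\{(\sB_tu,r):u\in\UU,\ r\ge\ell_t(y,u)\}
\]
is closed and convex for every $y$ and every $(t,\omega)$ with $\sigma<t\le\bar\tau$.
\end{lemma}

\begin{proof}
The contribution of $u_2$ to $(\sB_tu,\ell_t(y,u))$ has the form $\int(\beta(z)u_2(z),\phi(z,u_2(z)))\nu(dz)$. Here $\beta$ is bounded, and $\phi\ge0$ is continuous in its second argument.

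Let $u,u'\in\UU$ and $s\in[0,1]$. By Lyapunov's theorem, an atomless finite-dimensional vector measure has convex range. So we can use $u_2$ on a suitable Borel set, and $u_2'$ on its complement, to obtain the convex combination of their contributions with weights $s$ and $1-s$. For the first control take $su_1+(1-s)u_1'$. This proves convexity.

For closedness we use Fatou's lemma in several dimensions \cite{Bal}. It concerns integrable vector functions $\varphi_k$ on a finite measure space, with uniformly integrable negative parts and convergent integrals. It provides an integrable $\varphi$ such that $\varphi(z)$ is a limit point of $\varphi_k(z)$ almost everywhere, and $\int\varphi\le\lim\int\varphi_k$ componentwise.

Let $(\sB_tu^k,r_k)$ converge, with $r_k\ge\ell_t(y,u^k)$. Then $u^k$ is bounded in norm. Along a subsequence, $u_1^k$ converges and the lemma applies to
\[
\varphi_k=(u_2^k,\ \beta u_2^k,\ -\beta u_2^k,\ \phi(\cdot,u_2^k)).
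\]
By continuity, $\varphi=(u_2,\beta u_2,-\beta u_2,\phi(\cdot,u_2))$ for some $u_2$ with values in $\Pi_2$. Hence $\int\beta u_2\,d\nu=\lim\int\beta u_2^k\,d\nu$, and the cost does not increase in the limit. In particular $u_2\in L^2(\nu)$, and the limit point lies in $\Gamma$.
\end{proof}

\begin{proof}[Proof of sufficiency in case {\rm(d)}]
By Lemma \ref{convex}, problem \eqref{Y}--\eqref{reduced} satisfies Assumption \ref{auxass}. Apply Theorem \ref{pause} with $\tau=\bar\tau\wedge\sigma'$, and then apply Lemma \ref{global}.
\end{proof}

\subsection{Elimination of the modulus}

Two trajectories may point in the same direction and have different lengths. Exchanging their controls then changes the weights of all later costs, so the proof of Theorem \ref{scalar} does not apply directly to the angle. We remove these weights by means of the value function.

Consider the c\`adl\`ag processes $S$ for the zero control and rational initial states $y$. They give c\`adl\`ag versions of $V_t(\Psi_ty)$ on $[\sigma,\bar\tau)$. Take left limits and extend by continuity in $y$. We obtain a predictable field $v_t(y)$ on $(\sigma,\bar\tau]$, positively homogeneous of degree two and with a uniformly Lipschitz square root. For every control, $V_t(X_t)=v_t(Y_t)$ holds $d\PP\otimes dt$-a.e.\ on this interval.

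For an admissible control $w$, define a unit vector $e_t$ and a number $\rho_t>0$ by
\[
\dot e_t=\sB_tw_t-(e_t^\top\sB_tw_t)e_t,\qquad e_\sigma=\xi,\qquad
\rho_t=\exp\int_\sigma^te_s^\top\sB_sw_s\,ds .
\]
Then $Y=\rho e$ solves \eqref{Y} with $u=\rho w$. For stopping times $\tau\in[\sigma,\bar\tau]$, put
\begin{equation}\label{normal}
\hat\cI_\tau(w)=\E\Big[\int_\sigma^\tau\big(\ell_t(e_t,w_t)+2v_t(e_t)\,e_t^\top\sB_tw_t\big)dt+g_\tau(e_\tau)\Big].
\end{equation}
This cost does not involve $\rho$. Its integrand lies between $\frac\delta2\|w_t\|^2-c$ and $c(1+\|w_t\|^2)$, and its terminal term is bounded.

\begin{lemma}\label{modulus}
We have $\inf_w\hat\cI_{\bar\tau}(w)=\E V_\sigma(\xi)$. If $w$ attains this infimum, then $\rho w\ind_{(\sigma,\bar\tau]}$ is admissible and optimal on $(\sigma,\bar\tau]$.
\end{lemma}

\begin{proof}
Suppose first that $\rho$ and $1/\rho$ are bounded on $[\sigma,\tau]$. Then $u=\rho w\ind_{(\sigma,\tau]}$ is admissible. Let $S=M+\Lambda$ be the Doob--Meyer decomposition of its submartingale, with $\Lambda_\sigma=0$. Since $\rho$ is continuous and of finite variation, on $(\sigma,\tau]$ we have
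\[
d\big(\rho_t^{-2}V_t(X_t)\big)+\big(\rho_t^{-2}L_t(X_t,u_t)+2v_t(e_t)e_t^\top\sB_tw_t\big)dt
=\rho_t^{-2}\,dM_t+\rho_t^{-2}\,d\Lambda_t .
\]
After integration, every term other than the local martingale has an integrable supremum. So the local martingale has mean zero. Take expectations, and compensate the jump at $\tau_1$ as in \eqref{reduced}. By homogeneity,
\begin{equation}\label{regret}
\hat\cI_\tau(w)=\E V_\sigma(\xi)+\E\int_{(\sigma,\tau]}\rho_t^{-2}\,d\Lambda_t .
\end{equation}

For general $w$, apply \eqref{regret} at the times $\tau^m=\bar\tau\wedge\inf\{t\ge\sigma:|\log\rho_t|\ge m\}$. Almost surely $\tau^m=\bar\tau$ for large $m$, so $\hat\cI_{\tau^m}(w)\to\hat\cI_{\bar\tau}(w)$ by dominated convergence. The last term of \eqref{regret} is nonnegative and nondecreasing in $m$. Therefore $\hat\cI_{\bar\tau}(w)\ge\E V_\sigma(\xi)$.

If equality holds, that term vanishes for all $m$, and so $\E S_{\tau^m}=\E V_\sigma(\xi)$. Letting $m\to\infty$, Fatou's lemma shows that $\rho w\ind_{(\sigma,\bar\tau]}$ is square integrable and that $\E S_{\bar\tau}\le\E V_\sigma(\xi)$. This is the asserted optimality.

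It remains to approach the lower bound. Let $0<\eta<1$, and choose $u$ with $\E S_{\bar\tau}\le\E V_\sigma(\xi)+\eta^3$. Put
\[
\tau=\bar\tau\wedge\inf\{t\ge\sigma:|Y_t|\notin(\eta,1/\eta)\},\qquad w=|Y|^{-1}u\ind_{(\sigma,\tau]}.
\]
Then $\rho=|Y|$ on $[\sigma,\tau]$ and $\E\Lambda_\tau\le\eta^3$. By \eqref{regret}, $\hat\cI_\tau(w)\le\E V_\sigma(\xi)+\eta$. In particular $\E\int\|w\|^2dt\le c$, uniformly in $\eta$. On $\{\tau<\bar\tau\}$ we have $\log(1/\eta)\le c\int\|w\|\,dt$, so $\PP(\tau<\bar\tau)\to0$ as $\eta\to0$. Since $w=0$ after $\tau$,
\[
\hat\cI_{\bar\tau}(w)\le\hat\cI_\tau(w)+c\,\PP(\tau<\bar\tau),
\]
and the proof is complete.
\end{proof}

\begin{proof}[Proof of sufficiency in cases {\rm(a)} and {\rm(c)}]
By Lemmas \ref{global} and \ref{modulus}, it is enough to show that $\hat\cI_{\bar\tau}$ has a minimizer.

If $n=1$, then $e_t=\xi$ for every control. Minimize the integrand of \eqref{normal} pointwise, over $w_1\in\Pi_1$ and, for each $z$, over $w_2(z)\in\Pi_2$. The functions involved are continuous and uniformly coercive, and they are bounded at zero. So minimizers exist and are uniformly bounded. A measurable selection gives the required $w$.

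If $n=2$, write $e=e(\theta)=(\cos\theta,\sin\theta)^\top$, with $\theta$ real and continuous and $\theta_\sigma\in[0,2\pi)$. Then $\dot\theta=e'(\theta)^\top\sB_tw$, so \eqref{normal} is a problem of the form \eqref{aux} with $p=1$. Conditions (i) and (ii) of Assumption \ref{auxass} follow from the bounds above. The set in (iii) is the image of the set $\Gamma$ of Lemma \ref{convex}, at $y=e(\theta)$, under the linear map
\[
(a,r)\longmapsto\big(e'(\theta)^\top a,\ r+2v_t(e(\theta))\,e(\theta)^\top a\big).
\]
It is therefore convex. It is also closed, because $r\ge|a|^2/c$ on $\Gamma$ makes the map proper there. Theorem \ref{scalar} now gives a minimizer.
\end{proof}

\section{Problems without optimal controls}

Some equations in this section are written with $N$ in place of $\tilde N$. They take the form \eqref{state} once the compensator is absorbed into $A$ and $B_2$. Unspecified control weights are identity matrices, and other unspecified coefficients are zero. Each example extends to higher dimensions by adding constant coordinates that carry no cost.

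The first lemma finds a binary choice inside any nonconvex cone.

\begin{lemma}\label{binary}
Let $\Pi$ be a nonconvex closed cone. There is a polynomial $q(u)=u^\top Ru+2b^\top u+\kappa$, with $R>0$ and $\kappa>0$, that is nonnegative on $\Pi$ and vanishes at exactly two points $u^+,u^-$ of $\Pi$. Moreover $b^\top u^\pm=-\kappa$, and some vector $\lambda$ satisfies $\lambda^\top u^\pm=\pm1$.
\end{lemma}

\begin{proof}
By Motzkin's theorem, some point $y$ has two distinct nearest points $u^\pm$ in $\Pi$. Let $\mathsf L$ be the line through them, and put
\[
q(u)=|u-y|^2-\operatorname{dist}(y,\Pi)^2+\operatorname{dist}(u,\mathsf L)^2 .
\]
A line meets a sphere in at most two points, so $u^\pm$ are the only zeros of $q$ in $\Pi$. The functions $s\mapsto q(su^\pm)$ vanish at $s=1$, together with their derivatives. Hence $(u^\pm)^\top Ru^\pm=-b^\top u^\pm=\kappa$. It follows that $\kappa>0$ and that $u^+,u^-$ are linearly independent, which gives $\lambda$.
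\end{proof}

The second lemma contains the obstruction created by fast coins.

\begin{lemma}\label{root}
Let $\FF$ be separable and have fast coins. There are stopping times $\sigma\le\hat\sigma\le T$, with $\PP(\sigma<\hat\sigma)>0$, and predictable $\C$-valued processes $\zeta,\zeta'$ on $(\sigma,\hat\sigma]$ with the following properties. They satisfy $|\zeta|\le T$ and $|\zeta'|\le8$, the process $\zeta^2$ is continuous, and:
\begin{enumerate}[\rm(i)]
\item for each $\varepsilon>0$ there is a predictable process $\epsilon_t\in\{\pm1\}$ such that
\[
\Big|\int_\sigma^t\epsilon_s\zeta'_s\,ds-\epsilon_t\zeta_t\Big|\le\varepsilon\qquad\text{on }(\sigma,\hat\sigma];
\]
\item there is no c\`adl\`ag adapted process $Y$ that, almost surely on $\{\sigma<\hat\sigma\}$, is continuous and satisfies $Y^2=\zeta^2$ on some nonempty interval $(\sigma,\sigma+s_0(\omega))$.
\end{enumerate}
\end{lemma}

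\begin{proof}
Take $\sigma$ from Definition \ref{coins}. Choose $t_1>0$ such that $\Omega_0=\{\sigma+t_1\le T\}$ has positive probability. Put $\hat\sigma=\sigma+t_1\ind_{\Omega_0}$, and let $\E_0$ denote expectation conditional on $\Omega_0$.

Given $t_k$, choose an $\cF_{\sigma+t_k/2}$-measurable sign $\eta_k$ with $\E[\eta_k\mid\cF_\sigma]=0$ on $\Omega_0$. By backward martingale convergence and right-continuity of $\FF$, we can then choose $t_{k+1}\in(0,t_k/2)$ with
\begin{equation}\label{fair}
\E_0\big|\E[\eta_k\mid\cF_{\sigma+t_{k+1}}]\big|\le\tfrac12 .
\end{equation}

For $\Sigma\subset\mathbb N$, put $\eta_k^\Sigma=\eta_k$ if $k\in\Sigma$, and $\eta_k^\Sigma=1$ otherwise. On $\Omega_0$, for $t_{k+1}<s\le t_k$, define
\[
\zeta_{\sigma+s}=s\exp\Big(i\pi\ind_{\{\eta_k^\Sigma=-1\}}\,(2s/t_k-1)^+\Big),
\]
and let $\zeta'$ be its left derivative. On the $k$-th interval the curve runs from $t_{k+1}$ to $\eta_k^\Sigma t_k$ without meeting zero. Both processes are predictable and obey the stated bounds, and $\zeta^2$ is continuous.

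Property (i) holds for every $\Sigma$. Fix $j$. Let $\epsilon_{\sigma+s}=1$ for $s\le t_j$, and let $\epsilon_{\sigma+s}=\eta^\Sigma_{k+1}\cdots\eta^\Sigma_j$ for $s\in(t_{k+1},t_k]$ with $k<j$. Then $\epsilon\zeta$ is continuous from time $\sigma+t_j$ onwards. So the error in (i) is at most $9t_j$.

Suppose that (ii) fails for $\Sigma$, with a process $Y$. Almost surely on $\Omega_0$, for all large $k$, the ratio $Y/\zeta$ is a constant sign on the $k$-th interval. For such $k$,
\[
Y_{\sigma+t_k}/t_k=\eta_k^\Sigma\,Y_{\sigma+t_{k+1}}/t_{k+1}\in\{\pm1\}.
\]
Hence the limits $\gamma^\Sigma_k=\lim_{j\to\infty}\eta_k^\Sigma\cdots\eta_{j-1}^\Sigma\,Y_{\sigma+t_j}/t_j$ exist on $\Omega_0$. Each $\gamma_k^\Sigma$ is an $\cF_{\sigma+t_k}$-measurable sign, and $\gamma_k^\Sigma=\eta_k^\Sigma\gamma_{k+1}^\Sigma$ for all $k$.

Suppose that (ii) also fails for $\Sigma'\ne\Sigma$, and let $k$ be the least element of their symmetric difference. Then
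\[
\gamma_1^\Sigma\gamma_1^{\Sigma'}=\eta_k\,\gamma_{k+1}^\Sigma\gamma_{k+1}^{\Sigma'}.
\]
By \eqref{fair}, this product has $\E_0$-mean at most $\frac12$. Therefore $\E_0|\gamma_1^\Sigma-\gamma_1^{\Sigma'}|^2\ge1$. By separability, (ii) fails for at most countably many $\Sigma$. Any other $\Sigma$ proves the lemma.
\end{proof}

The next two proofs share the following construction. Apply Lemma \ref{binary} to a nonconvex $\Pi_2$, and choose $a>0$ so large that $R_2:=R-a^{-2}bb^\top$ is positive definite. Given stopping times $\sigma\le\hat\sigma\le T$, let $\tau_1$ be the first jump time of $N$ after $\sigma$. Let $\chi$ be the indicator of $(\sigma,\hat\sigma\wedge\tau_1]$. Write the state as $(X^0,Y)$, and take
\[
X^0_0=a,\qquad dX^0_t=a^{-1}\chi_t\int_\cZ b^\top u_{2,t}(z)N(dt,dz),\qquad G=\ind_{\{\tau_1\le\hat\sigma\}}I_n .
\]
Suppose that $Y$ has jump size $-\chi_t\zeta_t\lambda^\top u_{2,t}(z)$ and is constant after $\tau_1$. In both applications $u_2$ has no effect on the state where $\chi=0$, so we may take $u_2=0$ there. Compensating the jump gives
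\begin{equation}\label{test}
J(u)=J_0+\E\int_0^T\Big[u_1^\top R_1u_1+\chi_t\int_\cZ\big(q(u_2)+|Y_{t-}-\zeta_t\lambda^\top u_2|^2\big)d\nu\Big]dt,
\end{equation}
where $J_0=(a^2-\kappa)\PP(\tau_1\le\hat\sigma)$ does not depend on the control.

\begin{proof}[Proof of necessity in Theorem \ref{main}]
If (a)--(d) all fail, then $n\ge2$ and one of the following three cases occurs.

\emph{Case 1: $\Pi_1$ is nonconvex.} Apply Lemma \ref{binary} to $\Pi_1$. Start from $(X^0,Y)=(1,0)$, and take
\[
\dot X^0=b^\top u_1,\qquad\dot Y=\lambda^\top u_1,\qquad R_1=R,\qquad
Q=\operatorname{diag}(\kappa,1),\qquad G=\operatorname{diag}(1,0).
\]
Let $\vartheta=T\wedge\inf\{t:X^0_t=0\}$, which is positive. Differentiating $(X^0)^2$ gives
\[
J(u)\ge1+\E\int_0^\vartheta\big[(X^0_t)^2q(u_{1,t}/X^0_t)+Y_t^2\big]dt .
\]
The controls $u_{1,t}=e^{-\kappa t}u^\pm$, $u_2=0$, with rapidly alternating signs, have $X^0_t=e^{-\kappa t}$ and costs tending to $1$. A control of cost $1$ would satisfy both $Y=0$ and $|\dot Y|=X^0>0$ almost everywhere on $(0,\vartheta)$. This is impossible.

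\emph{Case 2: $\Pi_2$ is nonconvex and $\nu$ has an atom $z_0$.} Apply Lemma \ref{binary} to $\Pi_2$. Let $B_2$ have rows $b^\top/\nu(\{z_0\})$ and $\lambda^\top/\nu(\{z_0\})$ at $z_0$, and vanish elsewhere. Take $R_2=R/\nu(\{z_0\})$. The argument of Case 1 applies with $u_2(z_0)$ in place of $u_1$.

\emph{Case 3: $\Pi_2$ is nonconvex, $n\ge3$, and $\FF$ has fast coins.} Take $\sigma,\hat\sigma,\zeta,\zeta'$ from Lemma \ref{root}. Use the construction above with $Y\in\C$, $Y_0=0$ and
\[
dY_t=\frac{\chi_t\zeta'_t}{\nu(\cZ)}\int_\cZ\lambda^\top u_{2,t}\,d\nu\,dt-\chi_t\zeta_t\int_\cZ\lambda^\top u_{2,t}(z)N(dt,dz).
\]
Insert the controls $u_1=0$, $u_{2,t}=\chi_tu^{\epsilon_t}$ into \eqref{test}. Lemma \ref{root}(i) shows that $\inf J=J_0$.

A control attaining $J_0$ would satisfy $u_2\in\{u^+,u^-\}$ and $Y_{t-}=\pm\zeta_t$ almost everywhere on $\{\chi=1\}$. Since $Y$ is continuous before $\tau_1$, we would have $Y^2=\zeta^2$ on $(\sigma,\hat\sigma\wedge\tau_1)$. This contradicts Lemma \ref{root}(ii).
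\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{mainD}]
By Case 1 above, we may assume that $\Pi_2$ is nonconvex. Choose a unit vector $w\in\Pi_1$. Use the construction \eqref{test} with $\sigma=T/2$, $\hat\sigma=T$, $\zeta=1$, $R_{1,t}=\delta(1+t)I_{m_1}$, $Y_0=0$ and
\[
dY_t=\ind_{\{t\le T/2\}}w^\top u_{1,t}\,dW_{1,t}-\chi_t\int_\cZ\lambda^\top u_{2,t}(z)N(dt,dz).
\]
Put
\[
\psi(y)=(1-e^{-\nu(\cZ)T/2})\min_{u\in\Pi_2}\big[q(u)+(y-\lambda^\top u)^2\big].
\]
Then $\psi(\pm1)=0<\psi(0)$. Fix $0<\delta<\psi(0)$. After pointwise minimization over $u_2$, the cost in excess of $J_0$ is
\begin{equation}\label{excess}
\delta\,\E\int_0^T(1+t)|u_{1,t}|^2dt+\E\psi(Y_{T/2}).
\end{equation}

Let $\mu$ be a centered law with finite variance, and let $0<\varepsilon<T/2$. Choose a nondecreasing $\varphi$ such that $\varphi(W_{1,\varepsilon})$ has law $\mu$. As in Bass's embedding \cite{Bas}, $\varphi(W_{1,\varepsilon})=\int_0^\varepsilon H_t\,dW_{1,t}$. Here $H\ge0$, since it is the space derivative of the heat extension of $\varphi$. The control $u_1=Hw\ind_{(0,\varepsilon]}$ is thus admissible. Letting $\varepsilon\to0$, we see that the infimum of \eqref{excess} is at most $\int(\delta y^2+\psi(y))\mu(dy)$.

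If $u_1\ne0$, then \eqref{excess} is strictly larger than this bound with $\mu$ the law of $Y_{T/2}$. If $u_1=0$, then \eqref{excess} equals $\psi(0)$, whereas the uniform law on $\{\pm1\}$ gives the bound $\delta$. So no control is optimal.
\end{proof}

The square root obstruction does not depend on irregular random coefficients.

\begin{theorem}\label{constant}
Let $d=2$, let $\nu$ be any probability measure, and let $\FF$ be the augmented filtration of $W$ and $N$. There is a problem \eqref{LQ} with constant coefficients satisfying Assumption \ref{standard}, with $n=13$, $\Pi_1=\{0\}$ and a closed cone $\Pi_2\subset\R^9$, that is not solvable.
\end{theorem}

\begin{proof}
Let $\Pi_2\subset\C^4\times\R$ consist of the points
\[
(a_1,\dots,a_5)=\big(re^{2i\phi},\ (s+2is')e^{2i\phi},\ re^{i\phi},\ (s+is')e^{i\phi},\ \sqrt3\,s'\big),
\]
where $r\ge0$ and $s,s',\phi\in\R$. This is a closed cone. On it, $|a|^2=2|a_1|^2+2|a_2|^2$ and $a_3^2=a_1|a_1|$.

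Write $u_2=a$. The state $(X^0,\beta,Z,Y,\Theta)\in\R\times\C\times\C\times\C\times\C^3$ starts at $(1,0,0,0,0)$ and satisfies
\begin{gather*}
dX^0=0,\qquad d\beta=X^0(dW_1+i\,dW_2),\qquad dZ=\beta\,dt,\qquad dY=\int_\cZ a_4\,d\nu\,dt,\\
d\Theta_t=\int_\cZ\big[(a_1-2Z,\ a_2-2\beta,\ a_3-Y)-\Theta_{t-}\big]N(dt,dz).
\end{gather*}
Take the terminal cost $|\Theta_T|^2$ and the running cost $|\Theta|^2+\frac12\int|a|^2d\nu$. Compensating the jumps of $|\Theta|^2$ gives
\begin{equation}\label{constcost}
J=2\E\int_0^T(|Z|^2+|\beta|^2)\,dt+\E\int_0^T\!\!\int_\cZ\big(2|a_1-Z|^2+2|a_2-\beta|^2+|a_3-Y|^2\big)d\nu\,dt .
\end{equation}
The first term does not depend on the control.

Almost surely, $Z_t\ne0$ for all $t\in(0,T]$. Indeed, on $\{\sup|\beta|\le M\}$, a zero in $[\varepsilon,T]$ forces $|Z|\le Mh$ at a point of a grid of mesh $h$ in that interval. There are $O(1/h)$ grid points, and each of these events has probability $O(h^2)$.

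Use the zero control on $[0,\varepsilon]$. Afterwards write $Z=re^{2i\phi}$, with $\phi$ continuous and $\phi_\varepsilon\in[0,\pi)$, and take $s=\dot r$ and $s'=r\dot\phi$. Then $a_1=Z$, $a_2=\beta$ and $a_4=\dot a_3$, so $|a_3-Y|=|Z_\varepsilon|$. Letting $\varepsilon\to0$ shows that the second term of \eqref{constcost} has infimum zero.

An optimal control would therefore give a continuous adapted process $Y=\mathsf Y(W,N)$ with $Y^2=Z|Z|$. The process $i\mathsf Y(-W,N)$ is also continuous and adapted, and it has the same square. Their ratio is a sign that is constant on $(0,T]$. By Blumenthal's zero--one law, this sign is deterministic. Thus $\mathsf Y(-W,N)=\pm i\mathsf Y(W,N)$ almost surely, with a fixed sign. Applying this identity twice gives $Y=-Y$, which contradicts $Z\ne0$.
\end{proof}

We end with the corresponding statement for nonlinear problems. It requires neither $W$ nor $N$.

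\begin{theorem}\label{filippov}
Let $\FF$ be separable and $p\ge1$. Consider all problems \eqref{aux} on $[0,T]$, with $\theta_0=0\in\R^p$, that have the following properties:
\begin{itemize}
\item $\UU$ is a nonempty compact subset of a Euclidean space;
\item $f,h,g$ are bounded and uniformly Lipschitz in $\theta$;
\item $f,h$ are predictable and continuous in $u$, and $g$ is $\cF_T$-measurable;
\item the sets $\Gamma_t(\theta)$ are convex.
\end{itemize}
All these problems have a predictable optimal control if and only if $p=1$ or $\FF$ has no fast coins.
\end{theorem}

\begin{proof}
Assumption \ref{auxass} holds, so the case $p=1$ is Theorem \ref{scalar}.

Suppose that there are no fast coins. The conditional value functions $V_\tau$ are bounded, and they are uniformly Lipschitz by Gronwall's inequality. Pasting controls gives \eqref{bellman} as before. Theorem \ref{pause}, with $\tau=\sigma'$ and terminal cost $V_{\sigma'}$, strictly extends every good pair $(\sigma,u)$ with $\PP(\sigma<T)>0$. Choose successive extensions $(\sigma_k,u^k)$ as in the proof of Lemma \ref{global}, with a fixed element of $\UU$ in place of the zero control. Their limit is good, because $h$ is bounded and $|\tilde\theta^k_\sigma-\theta_\sigma|\le c(\sigma-\sigma_k)$. The last step of that proof then gives $\sigma=T$.

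Conversely, let $p\ge2$ and suppose that $\FF$ has fast coins. It is enough to treat $\theta\in\C$. With the notation of Lemma \ref{root}, take $\UU=\{u\in\C:|u|\le8\}$, $f=u$, $g=0$ and
\[
h_t(\theta,u)=\ind_{(\sigma,\hat\sigma]}(t)\min\{|\theta^2-\zeta_t^2|,1\}.
\]
By part (i) of that lemma, the controls $u=\epsilon\zeta'\ind_{(\sigma,\hat\sigma]}$ have arbitrarily small cost. By part (ii), no control has cost zero.
\end{proof}

\end{document}
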